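# Skip-Gram + Linearity = Gauss + Zipf

Claude

*Autonomous unpublished manuscript*

## Abstract

Word vectors are usually composed by a linear rule, most often the sum or the average. Gittens, Achlioptas and Mahoney derived the exact composition operator of the Skip-Gram model. They showed that it is nonlinear in general, and that it is the sum when all words are equally frequent. We ask which linear rules can be exact, and what each one implies about word frequencies.

We answer this in every dimension, for finite or infinite vocabularies with light-tailed vectors. Composition is linear for all phrase lengths if and only if the target vectors split into two independent parts. Log-frequency is affine in the first part, which composes by shifted addition. The second part must be Gaussian, and along each of its axes the shifted sum of $m$ vectors is divided by $1+(m-1)\alpha$ for some $0<\alpha<1$. The word frequencies must then obey Zipf's law, with exponent the largest $\alpha$. Uniform frequencies and addition are thus one end of a family whose other end is the classical Zipf law and averaging.

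We then remove the linearity hypothesis. The largest asymptotic factor by which the sum overshoots the true composition, averaged along a ray, is exactly $1+(m-1)\zeta$, where $\zeta$ is the Zipf exponent. For finite vocabularies we prove a version whose error does not depend on the dimension.

## 1 Introduction

The simplest way to represent a phrase is to combine the vectors of its words linearly. Sums of word vectors often lie near the vector of a word with the combined meaning (Mikolov et al., 2013), and averages are a standard representation of sentences. Cosine similarity does not distinguish these two rules. A probabilistic model does, because the length of a vector controls the sharpness of the distribution it predicts.

The Skip-Gram (SG) model gives each word a context vector $u_w$ and a target vector $v_w$ in $\mathbb R^d$. It predicts the neighbors of a word $c$ by

$$p(w|c)\propto e^{u_c\cdot v_w}.$$

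Gittens et al. (2017) define the composition of several words as the context vector whose prediction is closest, in KL-divergence, to the joint prediction of those words. They characterize it by a nonlinear system of equations, whose solution is the sum when word frequencies are uniform. This suggests that Zipf's law is an obstacle to linear composition.

Later work accommodates unequal frequencies in several ways. Allen and Hospedales (2019), Ethayarajh et al. (2019) and Naito et al. (2021) study factorizations of pointwise mutual information, in which the frequency of the target word has been divided out. Tian et al. (2017) use a generalized Zipf law to bound the bias of averaging for count-based vectors. The closest work to ours is that of Arora et al. (2018). They assume a Gaussian discourse vector and a partition function of Gaussian form, and deduce that the expected discourse of a window is approximately a matrix times the sum of its word vectors. They also observe that this matrix shrinks the directions of common words. Outside linguistics, Schwab et al. (2014) show that broad mixtures of exponential families obey Zipf's law with exponent one in the limit of large systems.

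Our results run in the converse direction. We assume no parametric form for the vectors or the frequencies, and we determine all SG models whose composition is linear. If the rule is anything other than shifted addition, then Gaussian coordinates and a power law both follow. In the isotropic, centered case the rule is

$$u_1,\dots,u_m\ \longmapsto\ \frac{u_1+\dots+u_m}{1+(m-1)\zeta},$$

where frequency decays as $\text{rank}^{-\zeta}$.

The same factor governs models whose composition is not linear, as we show in Section 3. All our statements concern the softmax model above. We make no claim about its approximation by negative sampling.

## 2 Linear Compositionality of Skip-Gram

We begin by defining the composition operator in a setting that allows infinite vocabularies. We then classify the models in which it is linear, and describe the consequence for analogies.

A vocabulary is a probability space $(V,\mu)$ of word types. For finite $V$, the measure $\mu$ is uniform. All word probabilities are written as densities with respect to $\mu$, so uniform frequencies correspond to $p\equiv1$. Let $\nu$ be the law of $v_w$ under $\mu$. Lowering $d$ if necessary, we assume that no affine hyperplane carries $\nu$. Put

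$$Z(u)=\int e^{u\cdot v}\,d\nu(v),\qquad A(u)=\log Z(u).$$

We make four assumptions throughout.

**A1.** $p(w|c)=\exp(u_c\cdot v_w-A(u_c))$.

**A2.** For a phrase $C=(c_1,\dots,c_m)$, we have $p(w|C)\propto p(w)^{1-m}\prod_i p(w|c_i)$.

**A3.** $p(w)=\int p(w|c)\,p(c)\,d\mu(c)$.

**A4.** For some $\varepsilon>0$, both $\int e^{|v_w|^{1+\varepsilon}}d\mu(w)$ and $\int e^{|u_c|^{1+\varepsilon}}p(c)\,d\mu(c)$ are finite.

The first two are the assumptions of Gittens et al. They derive A2 for phrases that fit in a window, and we use it as the definition of $p(w|C)$ for every $m$. A3 is the law of total probability. A4 is automatic for finite vocabularies.

By A1 and A2, $p(w|C)\propto p(w)^{1-m}e^{s\cdot v_w}$, where $s=\sum_i u_{c_i}$. For any $s\in\mathbb R^d$, let $\Phi_m(s)$ be the vector $u$ that minimizes the KL-divergence of this distribution from $e^{u\cdot v_w-A(u)}$. We call $\Phi_m$ the *composition operator* and $\Phi_m(s)$ the *synonym* of the phrase. We say that $\Phi_m$ is *linear* if it is an affine map of $\mathbb R^d$. It is always real analytic, so being affine on an open set suffices.

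The substitution $v\mapsto Tv+v_0$, $u\mapsto T^{-\top}u$ leaves all probabilities unchanged. We are therefore free to choose affine coordinates for the target vectors.

Finally, let $p^\downarrow(r)=\inf\{y:\mu(p>y)\le r\}$ be the frequency of the word of relative rank $r\in(0,1)$.

**Theorem 1.** *The following are equivalent.*

*(i) $\Phi_m$ is linear for every $m\ge2$.*

*(ii) In suitable affine coordinates, $\nu=\mathcal N(0,I_k)\otimes\nu_0$ for some $0\le k\le d$ and some law $\nu_0$ on $\mathbb R^{d-k}$, and for almost every word*

$$\log p(w)=\tfrac12\,v_w\cdot\Lambda v_w+b\cdot v_w+\text{const},$$

*where $b\in\mathbb R^d$ and $\Lambda=\mathrm{diag}(\alpha_1,\dots,\alpha_k,0,\dots,0)$ with $0<\alpha_i<1$.*

*When these conditions hold,*

$$\Phi_m(s)=\bigl(I+(m-1)\Lambda\bigr)^{-1}\bigl(s-(m-1)b\bigr),\tag{1}$$

*and $p^\downarrow(r)=r^{-\|\Lambda\|+o(1)}$ as $r\to0$.*

The additivity theorem of Gittens et al. is the case $\Lambda=0$, $b=0$. As $\Lambda\to I$ with $b=0$, the rule tends to the average and the exponent tends to one. This endpoint is not attained, just as the density $1/r$ cannot be normalized on $(0,1)$.

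Every $\Lambda$ occurs, even with symmetric co-occurrences. Take $V=\mathbb R^d$, $\mu=\mathcal N(0,I)$, and

$$v_w=w,\qquad u_w=\Lambda^{1/2}w,\qquad p(w)=\det(I-\Lambda)^{1/2}e^{w\cdot\Lambda w/2}.\tag{2}$$

Then $p(c)p(w|c)\propto\exp(c\cdot\Lambda^{1/2}w)$ is symmetric, which gives A3. For $d=2$ and $\Lambda=\alpha I$, the power law is exact: $p^\downarrow(r)=(1-\alpha)r^{-\alpha}$.

Some tail condition is needed. Let $v_w$ be a standard exponential variable and $p(w)\propto v_w^{-\alpha}$. Then A3 holds if, under $p$, the variable $g=-u_c>0$ has density proportional to $g^{\alpha-1}/(1+g)$. Matching means gives the linear rule $\Phi_m(s)=(s+(m-1)\alpha)/(1+(m-1)\alpha)$ for $s<1$. This example reflects a link with exact saddlepoint approximations, which on the line single out the normal, gamma and inverse Gaussian laws (Daniels, 1980; Blæsild and Jensen, 1985). Our proof does not use those results.

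**Analogies under linear composition.** Gittens et al. model "man:woman::king:?" by requiring that one relation vector $u_R$ turn "woman" into "man" and the unknown word into "king". That is, $u_{\rm man}=\Phi_2(u_{\rm woman}+u_R)$ and $u_{\rm king}=\Phi_2(u_?+u_R)$. By (1),

$$u_?=u_{\rm woman}+(I+\Lambda)(u_{\rm king}-u_{\rm man}).$$

The analogy is still solved by vector algebra, but the offset is stretched. The largest stretch is one plus the Zipf exponent.

### 2.1 Proofs

By A3, $p(w)=e^{F(v_w)}$, where

$$F(v)=\log\int e^{u_c\cdot v-A(u_c)}p(c)\,d\mu(c).$$

This function is convex. Let $\bar v$ be the mean of $\nu$. The inequalities $A(u)\ge u\cdot\bar v$ and $u\cdot y\le|u|^{1+\varepsilon}+|y|^{1+1/\varepsilon}$, with A4, show that $F$ is finite and grows at most polynomially. Similarly, $Z$ extends to an entire function of finite order on $\mathbb C^d$.

Call a pair $(\nu,F)$ *admissible* if no hyperplane carries $\nu$, the first condition of A4 holds, and $F:\mathbb R^d\to\mathbb R$ is convex with polynomial growth. Let $S$ be the support of $\nu$, and $K$ the interior of its convex hull. For real $t\ge0$, put

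$$A_t(s)=\log\int e^{s\cdot v-tF(v)}d\nu(v),\qquad A_t^*(x)=\sup_s\,\bigl(s\cdot x-A_t(s)\bigr).$$

Thus $A_0=A$. Each $A_t$ is finite everywhere, because $F$ has an affine minorant. Its gradient and Hessian at $s$ are the mean and covariance of the law proportional to $e^{s\cdot v-tF}\nu$. The map $\nabla A_t$ is an analytic diffeomorphism from $\mathbb R^d$ onto $K$, with inverse $\nabla A_t^*$ (Barndorff-Nielsen, 1978, Chapter 9).

As Gittens et al. show, minimizing the KL-divergence amounts to matching means:

$$\nabla A(\Phi_{t+1}(s))=\nabla A_t(s).\tag{3}$$

Equation (3) defines the composition operators of any admissible pair. Adding a constant to $F$ does not change them. If $\Phi_{t+1}^{-1}(u)=Nu+a$ for a scalar $N>0$, then integrating (3) gives

$$A_t(Nu+a)=NA(u)+\text{const}\qquad(u\in\mathbb R^d),\tag{4}$$

$$A_t^*(x)=NA^*(x)+a\cdot x+\text{const}\qquad(x\in K).\tag{5}$$

The proof uses two lemmas, which are stated and proved after it.

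*Proof of Theorem 1.* Assume (ii). On the Gaussian coordinates, completing the square in (3) gives (1). On the remaining coordinates, the weight $e^{-tF}$ only replaces $s$ by $s-tb$. This proves (1), and hence (i).

Let $\alpha=\|\Lambda\|$. The integral $\int e^{\theta F}d\nu$ is finite whenever $\theta>0$ and $\theta\alpha<1$. Markov's inequality gives $p^\downarrow(r)\le r^{-\alpha+o(1)}$, which settles the case $\alpha=0$. If $\alpha=\alpha_1>0$, then $F$ is the sum of $\alpha v_1^2/2+b_1v_1$ and an independent variable. So $\nu(F>h)\ge e^{-h/\alpha-O(\sqrt h)}$ as $h\to\infty$, which gives the matching lower bound.

For the converse, we show that every admissible pair satisfying (i) has the form (ii) with all $\alpha_i>0$. The finiteness of $\int e^Fd\nu$ then forces $\alpha_i<1$.

*Step 1: reduction to scalar rules.* We use induction on $d$. If the linear part of some $\Phi_m$ is not scalar, Lemma 1 splits the pair into a product of admissible pairs of lower dimension. Each satisfies (i), and the form (ii) is preserved under products. We may therefore assume that

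$$\Phi_{t+1}^{-1}(u)=N_tu+a_t\qquad(t=0,1,2,\dots),$$

with $N_0=1$ and, by the same lemma, $N_t>0$.

If $F$ is affine on $S$, then (ii) holds with $k=0$. Assume it is not. Then the $N_t$ are pairwise distinct. Indeed, if $N_t=N_{t'}$, then $A_t(s+a_t)-A_{t'}(s+a_{t'})$ is constant by (4). Uniqueness of Laplace transforms and continuity then make $(t-t')F$ affine on $S$.

*Step 2: the case in which $Z$ has no complex zero.* For each $e\in\mathbb R^d$, the function $\tau\mapsto Z(\tau e)$ is entire, zero-free and of finite order. By Hadamard's theorem it is the exponential of a polynomial. Marcinkiewicz (1939) proved that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two. Hence every projection of $\nu$ is Gaussian, and we may take $\nu=\mathcal N(0,I)$.

By (4), $e^{-tF}\nu$ is then proportional to a Gaussian law with covariance $I/N_t$. Thus, for any one $t\ge1$,

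$$tF(v)=\tfrac12(N_t-1)|v|^2+\text{affine}.$$

Since $F$ is convex and not affine, $N_t>1$. This is (ii).

It remains to rule out a zero. Suppose that $Z(z_0)=0$. Since $Z(0)=1$, the function $\tau\mapsto Z(\tau z_0)$ vanishes at $\tau=1$ to some finite order $\kappa\ge1$.

*Step 3: an integrality constraint.* We claim:

$$\text{if (4) holds for a real } t\ge0, \text{ then } \kappa N\in\mathbb Z.\tag{6}$$

The argument is the one classically used for infinitely divisible laws (Lukacs, 1970). The function $Y(u)=\exp A_t(Nu+a)$ extends to an entire function. By (4), $Z\nabla Y=NY\nabla Z$ on $\mathbb R^d$, and hence on $\mathbb C^d$. On the line $\tau z_0$, the logarithmic derivative of $Y$ is therefore $N$ times that of $Z$. Comparing residues at $\tau=1$ proves (6).

The $N_t$ are now distinct positive multiples of $1/\kappa$, so $N_t\to\infty$. Let $x=\nabla A(u)\in K$. By (4), the law proportional to $e^{(N_tu+a_t)\cdot v-tF}\nu$ has mean $x$ and covariance $\nabla^2A(u)/N_t$. These laws live on the closed set $S$ and converge to the point mass at $x$. Hence $K\subset S$.

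*Step 4: the frequency function.* The function $(t,s)\mapsto A_t(s)$ is jointly convex, so $t\mapsto A_t^*(x)$ is concave. On $K$, the increments $G_t=A_{t+1}^*-A_t^*$ therefore decrease to $G=\lim_t A_t^*/t$. The lower bound of Lemma 2 gives $G\ge F$, so this limit is finite.

By (5), each $G_t$ lies in the finite-dimensional space spanned by $A^*$ and the affine functions. Since $A^*$ is not affine, pointwise convergence implies convergence of the coefficients. Thus

$$G(x)=\alpha A^*(x)+b\cdot x+\gamma,\qquad \alpha=\lim_t\,(N_{t+1}-N_t).$$

The differences $N_{t+1}-N_t$ lie in $\kappa^{-1}\mathbb Z$, so they equal $\alpha$ for all $t$ from some $t_0$ on. As $N_t\to\infty$, we have $\alpha>0$.

Let $Q\subset K$ be a closed ball centered at $x$. By Step 3, $\nu(Q)>0$. Let $x_Q\in Q$ be the mean of $\nu(\cdot\,|Q)$. The upper bound of Lemma 2 gives

$$A_t^*(x_Q)\le-\log\nu(Q)+t\max_QF.$$

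Hence $G(x_Q)\le\max_QF$. Shrinking $Q$ and using continuity gives $G(x)\le F(x)$. So $G=F$ on $K$.

Now $F$ is Lipschitz on bounded sets. On the other hand, $|\nabla A^*|\to\infty$ at any boundary point of $K$, because $\nabla A^*:K\to\mathbb R^d$ is a homeomorphism. Hence $K=\mathbb R^d$. For $t\ge t_0$, the function $G_t-G$ is then affine and nonnegative on all of $\mathbb R^d$, so it is constant. This means that $a_{t+1}-a_t=b$.

*Step 5: phrases of fractional length.* For real $j\ge0$, put $s_j(u)=(N_{t_0}+j\alpha)u+a_{t_0}+jb$. By the definition of $A_t$,

$$\exp\bigl[A_{t_0+j}(s_j(u))-(N_{t_0}+j\alpha)A(u)\bigr]=\int X_u^{\,j}\,d\rho_u,\tag{7}$$

where

$$X_u(v)=e^{(\alpha u+b)\cdot v-F(v)-\alpha A(u)},\qquad d\rho_u=e^{s_0(u)\cdot v-t_0F(v)-N_{t_0}A(u)}\,d\nu .$$

Since $F=G$ and $u\cdot v\le A(u)+A^*(v)$, we have $0<X_u\le e^{-\gamma}$.

For each integer $j\ge0$, Step 4 and (4) show that the left side of (7) does not depend on $u$. A finite measure on a bounded interval is determined by its moments. So the image of $\rho_u$ under $X_u$ does not depend on $u$, and (7) is independent of $u$ for every real $j\ge0$.

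By (6), $\kappa(N_{t_0}+j\alpha)$ is then an integer for every real $j\ge0$. This is impossible, since $\alpha>0$. □

The splitting lemma uses a criterion familiar from independent subspace analysis (Theis, 2006).

**Lemma 1.** *Let $(\nu,F)$ be admissible, in coordinates where $\nu$ has covariance $I$. Suppose that one operator $\Phi_m$ is affine, with linear part $L$. Then $L$ is symmetric and positive definite. There are admissible pairs $(\nu_j,F_j)$ on its eigenspaces such that $\nu=\bigotimes_j\nu_j$ and $F(v)=\sum_jF_j(v_j)$ on $S$. Every composition operator acts blockwise, as the corresponding operator of these pairs.*

*Proof.* Let $t=m-1$. Differentiating (3) gives

$$\nabla^2A(\Phi_m(s))\,L=\nabla^2A_t(s).$$

At $s=\Phi_m^{-1}(0)$, this shows that $L$ is symmetric and positive definite. The right side is always symmetric, so $L$ commutes with every $\nabla^2A(u)$. Hence the Hessians of $A$ and $A_t$ are block diagonal with respect to the $J$ eigenspaces of $L$.

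Both Laplace transforms therefore factor, and $\nu$ and $e^{-tF}\nu$ are product measures. Taking the density of the second with respect to the first shows that $F$ is almost everywhere a sum of functions of single blocks. Consequently

$$F(v)=\sum_{j}F(y_1,\dots,y_{j-1},v_j,y_{j+1},\dots,y_J)-(J-1)F(y)$$

for $\nu\otimes\nu$-almost all $(v,y)$. By continuity this holds on $S\times S$. Fixing $y\in S$ defines convex functions $F_j$ of polynomial growth. The last assertion follows from (3). □

**Lemma 2.** *For $t\ge0$ and $x\in\mathbb R^d$,*

$$A_t^*(x)\ge A^*(x)+tF(x).$$

*If $\rho$ is a probability measure with mean $x$ and $F$ is $\rho$-integrable, then*

$$A_t^*(x)\le \mathrm{D_{KL}}(\rho\,\|\,\nu)+t\int F\,d\rho .$$

*Proof.* Let $g$ be a subgradient of $F$ at $x$. Then $g\cdot v-F(v)\le g\cdot x-F(x)$ for all $v$, so

$$A_t(u+tg)\le A(u)+t\,g\cdot x-tF(x).$$

Hence $A_t^*(x)\ge u\cdot x-A(u)+tF(x)$ for every $u$, which is the first claim. For the second, Jensen's inequality gives $A_t(s)\ge s\cdot x-t\int F\,d\rho-\mathrm{D_{KL}}(\rho\|\nu)$ for every $s$. □

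**Large finite vocabularies.** A finite vocabulary has no exactly Gaussian coordinate, but Theorem 1 describes its possible limits. Suppose that admissible pairs $(\nu_n,F_n)$ converge to an admissible pair, weakly in the first entry and locally uniformly in the second, with $\int e^{|v|^{1+\varepsilon}}d\nu_n$ bounded. By convexity, $F_n\ge-M(1+|v|)$ for a fixed $M$. Uniform integrability then gives pointwise convergence of the functions $A_t$, and convexity gives convergence of their gradients. Since $\Phi_{t+1}(s)$ is the unique minimizer of the convex function $A(u)-u\cdot\nabla A_t(s)$, the composition operators converge pointwise.

This has two consequences. First, draw $n$ standard Gaussian words, with vectors as in (2) and co-occurrence probabilities proportional to $\exp(w_i\cdot\Lambda^{1/2}w_j)$. Up to a constant, $F_n(v)=\log\frac1n\sum_i\exp(w_i\cdot\Lambda^{1/2}v)$. By the law of large numbers, the operators of these finite models converge almost surely to (1) with $b=0$.

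Second, take any sequence of models in a fixed dimension, with target covariance $I$ and with the integrals in A4 uniformly bounded. The $F_n$ have a common polynomial upper bound, and $F_n(0)$ is bounded below by Jensen's inequality. So every subsequence has a further subsequence converging to an admissible pair, and $\int e^Fd\nu\le1$ by Fatou's lemma. If all the composition operators converge to affine maps, then every such limit has the form (ii).

## 3 Skip-Gram composition measures the Zipf exponent

Theorem 1 ties the shrinkage of the sum to the Zipf exponent, but only for models that are linear at every phrase length. We now show that the connection needs no linearity. We then apply it to models that are linear at a single length, and to finite vocabularies.

For an arbitrary model, define the Zipf exponent by

$$\zeta=\limsup_{r\to0}\frac{\log p^\downarrow(r)}{\log(1/r)}=\inf\Bigl\{\beta>0:\int e^{F/\beta}d\nu<\infty\Bigr\}.$$

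The two expressions agree because $r\,p^\downarrow(r)^{1/\beta}\le\int_0^1(p^\downarrow)^{1/\beta}=\int e^{F/\beta}d\nu$. Since $p$ is integrable, $0\le\zeta\le1$.

Let $P_u=e^{u\cdot v-A(u)}\nu$ be the prediction made by the vector $u$. The information it carries is

$$D(u)=\mathrm{D_{KL}}(P_u\|\nu)=A^*(\nabla A(u)).$$

Suppose that $u\ne0$ is the synonym of an $m$-word phrase, whose vectors then sum to $s=\Phi_m^{-1}(u)$. We compare $s$ with $u$ by regressing the logits of the sum on those of the synonym:

$$\sigma_m(u)=\frac{\mathrm{Cov}_{P_u}(s\cdot v,\ u\cdot v)}{\mathrm{Var}_{P_u}(u\cdot v)}.$$

This quantity does not depend on coordinates. It equals $1$ if composition is the sum, and $m$ if composition is the average. The *overshoot* is its mean along the ray to $u$, weighted by the information gained:

$$O_m(u)=\frac1{D(u)}\int_0^1\sigma_m(\tau u)\,\frac{dD(\tau u)}{d\tau}\,d\tau .$$

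The next lemma bounds the overshoot in terms of word frequencies. Throughout, $t=m-1\ge1$.

**Lemma 3.** *Let $u\neq0$ and $x=\nabla A(u)$. Then*

$$O_m(u)=\frac{A_t^*(x)-A_t^*(\bar v)}{A^*(x)}.\tag{8}$$

*Moreover, for every $\beta>0$,*

$$F(x)\le\frac{A_t^*(x)-A^*(x)}{t}\le\beta\Bigl(A^*(x)+\log\int e^{F/\beta}d\nu\Bigr).\tag{9}$$

*Proof.* Put $x_\tau=\nabla A(\tau u)$, so that $\dot x_\tau=\nabla^2A(\tau u)u$ and $dD(\tau u)/d\tau=\tau u\cdot\dot x_\tau$. The integrand in $O_m$ is then $\Phi_m^{-1}(\tau u)\cdot\dot x_\tau$. By (3), this equals $\nabla A_t^*(x_\tau)\cdot\dot x_\tau$, and integration gives (8).

For (9), apply Lemma 2 with $\rho=P_u$. Then use Jensen's inequality in the form $\log\int e^{F/\beta}d\nu\ge\beta^{-1}\int F\,dP_u-D(u)$. □

**Theorem 2.** *If $D$ is unbounded, then for every $m\ge2$,*

$$\limsup_{D(u)\to\infty}O_m(u)=1+(m-1)\zeta .$$

*Proof.* Applying (8) and (9) with any $\beta>\zeta$ shows that the left side is at most $1+t\zeta$.

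Since $A$ is finite everywhere, for each $\delta>0$ there is a constant $M_\delta$ such that

$$|x|\le\delta A^*(x)+M_\delta\qquad(x\in\mathbb R^d).\tag{10}$$

As $F$ has an affine minorant, (8)–(10) show that the left side is at least $1$. Suppose that it is less than $1+t\beta$, so that $\beta>0$. It suffices to prove $\zeta\le\beta$.

By (8) and (9), there is a constant $M$ such that

$$F(x)\le\beta A^*(x)+M\tag{11}$$

for all $x\in K$ at which $A^*(x)$ is large. By (10), the other points of $K$ form a bounded set, so after increasing $M$ the inequality holds on $K$. It extends to $x\in\overline K$ by approaching $x$ along the segment from $\bar v$. Indeed, $F$ is continuous, and on this segment $A^*\le A^*(x)$, because $A^*$ is convex and minimal at $\bar v$.

We turn (11) into a moment bound by a covering argument, as in the proof of Cramér's theorem (Dembo and Zeitouni, 1998). On the ball of radius $R+2$, the Lipschitz constant of $F$ is at most polynomial in $R$. So the shell $\{R\le|v|<R+1\}$ is covered by polynomially many closed balls $Q$ that meet it, have diameter at most $1$, and on which $F$ varies by at most $1$.

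If $\nu(Q)>0$, Lemma 2 with $t=0$ gives $A^*(x_Q)\le-\log\nu(Q)$, where $x_Q\in Q\cap\overline K$ is the mean of $\nu(\cdot\,|Q)$. By (11), $F\le M+1-\beta\log\nu(Q)$ on $Q$. For $\beta'>\beta$, it follows that

$$\int_Qe^{F/\beta'}d\nu\le e^{(M+1)/\beta'}\nu(Q)^{1-\beta/\beta'}\le e^{(M+1)/\beta'}\,\nu(|v|\ge R-1)^{1-\beta/\beta'}.$$

By A4, the right side decays at least exponentially in $R$. Summing over the balls and over $R=0,1,\dots$ gives $\int e^{F/\beta'}d\nu<\infty$. Hence $\zeta\le\beta$. □

In particular, linearity for two-word phrases already determines the exponent.

**Theorem 3.** *Suppose that $\Phi_m$ is linear for a single $m\ge2$, with linear part $L$.*

*(a) $L$ is diagonalizable, its eigenvalues lie in $[1/m,1]$, and the smallest is $1/(1+(m-1)\zeta)$.*

*(b) $L=I$ if and only if $\log p(w)$ is almost everywhere affine in $v_w$. For a finite vocabulary, this is the only possibility.*

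*(c) If every eigenvalue other than $1$ is irrational, then condition (ii) of Theorem 1 holds.*

*Proof.* Split the model by Lemma 1. The integral $\int e^{F/\beta}d\nu$ factors, so $\zeta$ is the largest of the exponents of the factors. For (a), it therefore suffices to treat one factor, with $\Phi_m^{-1}(u)=Nu+a$, and to show that $N=1+t\zeta$.

If $D$ is unbounded, then (5), (8) and (10) give $O_m(u)\to N$ as $D(u)\to\infty$. Theorem 2 then applies.

Suppose that $D$ is bounded. By (10), $S$ is compact, so $\zeta=0$ and we must show that $N=1$. Take a point of $S$ of maximal norm and translate it to the origin. There is then a vector $e$ with $e\cdot v>0$ on $S\setminus\{0\}$. Put

$$q=\nu(\{0\}),\qquad h(\lambda)=\int_{v\ne0}\exp(-\lambda\, e\cdot v)\,d\nu .$$

The function $h$ is positive and decreases to $0$. By lower semicontinuity, $A^*(0)<\infty$. Since $A^*(0)\ge-\log(q+h(\lambda))$ for all $\lambda$, we get $q>0$.

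Equation (4) at $u=-\lambda e$ reads

$$q\,\phi(0)+\int_{v\ne0}\exp(-N\lambda\, e\cdot v)\,\phi(v)\,d\nu=(q+h(\lambda))^N,$$

where $\phi\propto\exp(a\cdot v-tF)$ is positive and continuous. Letting $\lambda\to\infty$ shows that $\phi(0)=q^{N-1}$, and then that the integral is asymptotic to $Nq^{N-1}h(\lambda)$.

Let $\delta$ be the essential infimum of $e\cdot v$ over $v\ne0$, so that $h(\lambda)=\exp(-\delta\lambda+o(\lambda))$. If $\delta>0$, comparing exponential rates gives $N\delta=\delta$, so $N=1$. If $\delta=0$, the contribution from outside any neighborhood of the origin decays exponentially and is negligible. The integral is then also asymptotic to $q^{N-1}h(N\lambda)$. Thus $h(N\lambda)/h(\lambda)\to N$, which for a decreasing function forces $N=1$. This proves (a).

The equivalence in (b) follows from (3), (4) and uniqueness of Laplace transforms. For a finite vocabulary, $D\le\log|V|$ in every factor, so $L=I$ by the case just treated.

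For (c), a factor with $N=1$ has $F$ affine on its support. In a factor with irrational $N$, (6) shows that $Z$ has no zero, and Step 2 of the proof of Theorem 1 applies. □

Thus pairs can compose by averaging only if $\zeta=1$, and when $\zeta=1$ no other multiple of the sum can be exact. We do not know whether the irrationality hypothesis in (c) can be removed.

For a finite vocabulary $D$ is bounded, and the exponent must be read from the finite range of ranks. The shift in a linear rule is then no longer negligible. For instance, the model $v_w=\log p(w)$, $u_c=1$ composes by shifted addition for any frequencies. The overshoot nevertheless takes the value predicted by Theorem 2, whatever the vectors and the dimension.

**Theorem 4.** *Let $|V|=n\ge7$, and suppose that the $i$th most frequent word $w_i$ has frequency proportional to $i^{-\beta}$, where $\beta>0$. Let $H_n=\sum_{i\le n}1/i$, and let*

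$$O_m^{\max}=\sup\{O_m(u):D(u)\ge\tfrac12\log n\}.$$

*Then, for every $m\ge2$,*

$$1-\frac1{\log n}\ \le\ \frac{O_m^{\max}-1}{(m-1)\beta}\ \le\ 1+\frac{2\log H_n}{\log n}.$$

*In particular, under the classical Zipf law $\beta=1$, we have $O_m^{\max}\to m$ as $n\to\infty$.*

*Proof.* Add a constant to $F$ so that $F(v_{w_i})=\beta\log(n/i)$. Then $F\ge0$ on $S$, and

$$\int e^{F/\beta}d\nu=H_n,\qquad\int F\,d\nu=\frac\beta n\log\frac{n^n}{n!}\le\beta .$$

Lemma 2 with $\rho=\nu$ gives $0\le-A_t(0)\le A_t^*(\bar v)\le t\beta$. By (8) and (9),

$$O_m(u)\le1+t\beta\Bigl(1+\frac{\log H_n}{D(u)}\Bigr),$$

which proves the upper bound.

For the lower bound, let $x\in K$ approach $v_{w_1}$ along the segment from $\bar v$, and put $u=\nabla A^*(x)$. Then $F(x)\to\beta\log n$. By (9), $\liminf D(u)\ge\log n-\log H_n$. This exceeds $\frac12\log n$, because $H_n<\sqrt n$ for $n\ge7$. Convexity and Lemma 2 also give $A^*(x)\le A^*(v_{w_1})\le\log n$. So for $x$ close to $v_{w_1}$, (8) and (9) yield

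$$O_m^{\max}\ge O_m(u)\ge1+\frac{t\,(F(x)-\beta)}{\log n}.$$

The right side tends to $1+t\beta(1-1/\log n)$. □

## References

Carl Allen and Timothy Hospedales. 2019. Analogies explained: Towards understanding word embeddings. In *Proceedings of ICML*, pages 223–231.

Sanjeev Arora, Yuanzhi Li, Yingyu Liang, Tengyu Ma, and Andrej Risteski. 2018. Linear algebraic structure of word senses, with applications to polysemy. *Transactions of the Association for Computational Linguistics* 6:483–495.

Ole Barndorff-Nielsen. 1978. *Information and Exponential Families in Statistical Theory*. Wiley.

Preben Blæsild and Jens L. Jensen. 1985. Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics* 12:193–202.

Henry E. Daniels. 1980. Exact saddlepoint approximations. *Biometrika* 67:59–63.

Amir Dembo and Ofer Zeitouni. 1998. *Large Deviations Techniques and Applications*, second edition. Springer.

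Kawin Ethayarajh, David Duvenaud, and Graeme Hirst. 2019. Towards understanding linear word analogies. In *Proceedings of ACL*, pages 3253–3262.

Alex Gittens, Dimitris Achlioptas, and Michael W. Mahoney. 2017. Skip-Gram − Zipf + Uniform = Vector Additivity. In *Proceedings of ACL*, pages 69–76.

Eugene Lukacs. 1970. *Characteristic Functions*, second edition. Griffin.

Józef Marcinkiewicz. 1939. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* 44:612–618.

Tomas Mikolov, Ilya Sutskever, Kai Chen, Greg Corrado, and Jeffrey Dean. 2013. Distributed representations of words and phrases and their compositionality. In *Advances in Neural Information Processing Systems 26*, pages 3111–3119.

Masahiro Naito, Sho Yokoi, Geewook Kim, and Hidetoshi Shimodaira. 2021. Revisiting additive compositionality: AND, OR, and NOT operations with word embeddings. arXiv:2105.08585.

David J. Schwab, Ilya Nemenman, and Pankaj Mehta. 2014. Zipf's law and criticality in multivariate data without fine-tuning. *Physical Review Letters* 113:068102.

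Fabian J. Theis. 2006. Towards a general independent subspace analysis. In *Advances in Neural Information Processing Systems 19*.

Ran Tian, Naoaki Okazaki, and Kentaro Inui. 2017. The mechanism of additive composition. *Machine Learning* 106:1083–1130.
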